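\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tm}{\mathbf{T}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{On Black-Box Robust Reinforcement Learning: How Many Agents Does the Adjacent Uncertainty Set Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust reinforcement learning (RRL) is often assembled from runs of an ordinary RL solver. For the adjacent $R$-contamination uncertainty set, the double-agent method of Hwang and Hong uses two runs. We determine how many sequential runs are needed. The solver is a black box with worst-case error $1/M$. Each run may use any training environment that makes at most $M$ queries per step to the simulator and to earlier agents. The robust cost of the output at level $R$ may exceed the optimum at level $\kappa R$ by at most $H/4$, where $H$ is the effective horizon. Consider deterministic nominal dynamics with $A$ actions and state costs in $[0,1]$, with $\kappa R$ at most a constant below $1/2$ and $M\ge(4AH)^6$. If $\kappa\ge A-1$, one run against an untrained, uniformly random pessimistic agent is enough. For fixed $A$ and $1\le\kappa<A-1$, the number of runs needed is $\Theta(1+RH/\log M)$, in the worst case over exponentially large state spaces. Thus, for fixed $R$ and polynomial $M$, no constant number of trained agents improves on the factor $A-1$ of the random one. The same lower bound holds for KL and $\chi^2$ balls of radius $R\le1$ around stochastic dynamics, however much the comparison radius is enlarged.
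\end{abstract}

\begin{IEEEkeywords}
Robust reinforcement learning, uncertainty set, pessimistic agent, black-box reduction, lower bound.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A policy trained in a simulator has to survive errors in that simulator. Robust reinforcement learning (RRL) models these errors by an uncertainty set around a nominal Markov decision process (N-MDP) and minimizes the worst-case cost \cite{iyengar,nilim}. In large state spaces, the reliable tools are solvers for ordinary RL. Much of practical RRL therefore leaves the solver alone and changes the environment in which it is trained.

Hwang and Hong \cite{hwang} gave an especially economical construction of this kind. Their \emph{adjacent} $R$-contamination set lets nature move the system, with probability $R$, to any neighboring state. A \emph{pessimistic} agent learns to maximize the nominal cost, and a \emph{robust} agent is trained against it. Both agents solve ordinary RL problems, and the first problem does not depend on the second. Their convergence theorem concerns a tabular algorithm and does not cover this double-agent method. They also observed in experiments that an untrained, random pessimistic agent works about as well as a trained one.

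This raises two questions. Can two agents, or any small number, turn an arbitrary RL solver into a robust one? And what is gained by training the pessimistic agent? We answer both in the worst case, for deterministic dynamics and finite action sets.

\subsection{Related Works}

The $R$-contamination set without the adjacency restriction was studied in \cite{wangzou}. Its worst-case term is the same in every state, so one ordinary run with discount factor $\gamma(1-R)$ finds an optimal policy. For deterministic dynamics and state costs, the adjacent set coincides with the probabilistic action-robust model of \cite{tessler,liu} and defines a random-turn game \cite{lazarus}. Tabular robust MDPs have a well-developed statistical and computational theory \cite{shi,zhongye}, whose bounds grow with the number of states.

Several methods reuse an ordinary solver in large state spaces. Robust adversarial RL alternately trains an agent and an adversary \cite{pinto}. EWoK resamples nominal transitions to imitate the worst kernel in a KL ball \cite{ewok}, and IWOCS solves a sequence of non-robust problems \cite{iwocs}. The usual contraction analysis of iterative schemes gives a number of rounds that grows with the horizon, whereas \cite{hwang} uses two. We know of no earlier lower bound on the number of rounds that covers all such reductions. Training under random actions has long been seen to produce cautious policies \cite{sutton}; see \cite{klima} for related robust updates.

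Our tools come from complexity theory. An MDP is a game against chance \cite{papadimitriou}, and black-box interactive proofs cannot verify universal statements \cite{fortnow}. Aaronson, Ingram and Kretschmer \cite{aik} used random restrictions to bound the power of constant-depth towers of proof systems. We follow their plan of replacing each level by a narrow formula and then applying a switching lemma \cite{hastad}. We carry it out with random projections \cite{rst} and Razborov's encoding argument \cite{razborov}. We also use list decoding \cite{elias}, which was applied to interactive communication in \cite{braverman}.

\subsection{Challenges}

A reduction may redesign costs, enlarge the state, branch the simulator and consult every earlier actor and critic. A counterexample to one algorithm says little about the others. A general lower bound faces two difficulties.
\begin{itemize}
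\item One run of the solver optimizes over an exponentially large state space, so counting simulator calls proves nothing.
\item Under the adjacent set nature is weak. It moves only at random times, and the agent can imitate each of its moves. Moreover, we compare with a policy that faces a \emph{stronger} nature.
\end{itemize}

\subsection{Our Contributions}

We count the sequential \emph{stages} of training. Let $A$ be the number of actions, $H$ the effective horizon, and $M$ a budget that bounds the queries per step and the inverse accuracy of the solver. The output is tested at level $R$ and compared with the optimum at level $\kappa R$. The first three results concern deterministic N-MDPs with state costs, for $M$ at least a fixed polynomial in $A$ and $H$.
\begin{itemize}
\item If $AR\le1$, one stage against a uniformly random pessimistic agent achieves $\kappa=A-1$ (Theorem~\ref{thm:random}).
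\item For any fixed accuracy relative to $H$, a new algorithm achieves $\kappa=1$ in $O(1+ARH/\log M)$ stages (Theorem~\ref{thm:upper}).
\item Our main result shows that both are optimal. For fixed $A$ and $\kappa<A-1$, with $\kappa R$ at most a constant below $1/2$, every black-box reduction needs $\Omega(RH/\log M)$ stages on some large state space (Theorem~\ref{thm:lower}).
\item For KL and $\chi^2$ balls of radius $R\le1$ around stochastic N-MDPs, the lower bound holds for every $\kappa$ (Theorem~\ref{thm:div}).
\end{itemize}

\subsection{Outline}

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:frame} defines multi-stage algorithms. Section~\ref{sec:alg} gives the two algorithms and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:con} lists what remains open. All proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

We write $[m]=\{1,\dots,m\}$ and $v^+=\max\{v,0\}$. Logarithms are natural. An N-MDP has a finite state space $\Sc$, actions $\Ac=\{0,\dots,A-1\}$ with $A\ge2$, transition laws $\bar p_s^a$, a cost $c:\Sc\to[0,1]$, an initial state $s_0$ and a discount factor $\gamma\in(0,1)$. The effective horizon is $H=1/(1-\gamma)$.

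Except in Theorem~\ref{thm:div}, the N-MDP is \emph{deterministic}: $\bar p_s^a$ is the point mass at a state $f(s,a)$. The neighboring set is then $\Nc_s=\{f(s,u):u\in\Ac\}$. The adjacent set of \cite{hwang} at level $R\in(0,1]$ is
\begin{equation*}
\Pc_s^a=\{(1-R)\bar p_s^a+Rq:\ q\text{ a distribution on }\Nc_s\}.
\end{equation*}
Equivalently, an independent coin of bias $R$ is tossed at each step. On heads, nature \emph{intervenes} and chooses the action that is executed.

For a policy $\pi$, which may be randomized and history-dependent, let
\begin{equation*}
V_R^\pi(s)=\sup\ \EE\Big[\sum_{t\ge0}\gamma^tc(s_t)\Big],\qquad V_R^\star=\inf_\pi V_R^\pi,
\end{equation*}
where the process starts at $s$ and the supremum is over nature's strategies. The sets grow with $R$, so $V_R^\star$ is nondecreasing in $R$. By \cite{iyengar,nilim}, $V_R^\star$ is the fixed point of the monotone $\gamma$-contraction
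\begin{equation}\label{eq:bellman}
\Tm_RV(s)=c(s)+\gamma(1-R)\min_{\Nc_s}V+\gamma R\max_{\Nc_s}V .
\end{equation}
For stationary deterministic $\pi$, $V_R^\pi$ is the fixed point of the operator $\Tm_R^\pi$ obtained by replacing the minimum with $V(f(s,\pi(s)))$.

\section{Proposed Multi-Stage Framework}\label{sec:frame}

\subsection{Multi-Stage Algorithms}

The algorithm knows $\Sc,\Ac,s_0,\gamma$ and the uncertainty levels. It has a simulator $O_0$, which answers any query $(s,a)$ with $c(s)$ and a draw from $\bar p_s^a$.

\begin{definition}\label{def:stage}
Let $k\ge1$ and $M\ge2$ be integers. A \emph{$k$-stage algorithm with budget $M$} does the following for $j=1,\dots,k$.
\begin{itemize}
\item It specifies a training environment with at most $2^M$ states $z$, at most $2^M$ actions $b$, and time steps $t=0,\dots,M-1$. A step is a randomized procedure that receives $(t,z,b)$, makes at most $M$ adaptive queries to $O_0,\dots,O_{j-1}$, and returns a cost in $[0,1]$ and a next state.
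\item A solver returns a table $O_j$ with entries $\hat Q_j(t,z,b)$, $\hat V_j(t,z)$ and $\hat\pi_j(t,z)$. A query to $O_j$ reads one entry.
\end{itemize}
The output is a policy $\hat\pi$ that computes each action from the history with at most $M$ queries to $O_0,\dots,O_k$. All procedures obey these rules whatever answers they receive. They may share a finite random seed $\omega$, and their computation is unrestricted.
\end{definition}

A table is \emph{admissible} if, at every entry, $\hat Q_j$ and $\hat V_j$ are within $1/M$ of the optimal value functions of its environment, and the expected cost-to-go of $\hat\pi_j$ is within $1/M$ of optimal. An \emph{admissible solver} is any way of choosing admissible tables.

\subsection{Performance Criterion}

\begin{definition}
An algorithm is \emph{$(R,\kappa,\varepsilon)$-robust} if, for every deterministic N-MDP and every admissible solver,
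\begin{equation*}
\EE_\omega\big[V_R^{\hat\pi}(s_0)\big]\le V_{\kappa R}^\star(s_0)+\varepsilon H .
\end{equation*}
\end{definition}

The usual goal of RRL is $\kappa=1$. A larger $\kappa$ allows the output to be as conservative as a policy designed for a higher level.

\subsection{Comparison}

The double-agent method of \cite{hwang} has two stages. The first environment is the N-MDP with cost $1-c$. The second executes the action of the first agent with probability $R$. Discounting is represented by charging $\gamma^t$ times the cost, with truncation error at most $\gamma^MH$. State sharing is included, since the simulator can be queried anywhere and the tables are accurate everywhere.

In alternating adversarial training, each best response is one stage. A population of agents trained in parallel is also one stage, because the index of the agent can be part of $z$. Methods that change the Bellman update inside the solver, such as the tabular ARQ-Learning of \cite{hwang}, are not treated as single stages.

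\section{Proposed Algorithms}\label{sec:alg}

\subsection{The Random Pessimistic Agent}

Suppose that $AR\le1$. Consider the ordinary MDP in which, with probability $AR$, the agent's action is replaced by a uniformly random one. Let $W$ be its optimal discounted value function.

\begin{theorem}\label{thm:random}
Let the N-MDP be deterministic and $AR\le1$. If $\|\hat W-W\|_\infty\le\eta$ and $\pi(s)$ minimizes $\hat W(f(s,a))$ over $a$, then
\begin{equation*}
V_R^\pi\le V_{(A-1)R}^\star+2\eta H .
\end{equation*}
If also $0<\varepsilon\le1/4$, $M\ge(AH/\varepsilon)^6$ and $|\Sc|\le2^{M/2}$, this gives an $(R,A-1,\varepsilon)$-robust one-stage algorithm with budget $M$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:random}.
\end{IEEEproof}

Thus the random agent tested in \cite{hwang} has a worst-case guarantee for finite action sets, provided that it intervenes at rate $AR$. For $A=2$ it solves the robust problem without any enlargement of $R$.

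\subsection{Training With Promised Values}

To reach $\kappa=1$, we let the agent announce the robust values of the neighboring states, and we use a random pessimistic agent to check them. Promised values are a standard device in dynamic games \cite{aps}, and random checking is standard in interactive proofs.

Fix a grid $\Gamma\subset[0,H]$, a length $\ell$, and $\lambda=1+(A-1)R$. Suppose that we have an estimate $U_{h_0}:\Sc\to[0,H]$ of the robust value with $h_0$ steps to go. The \emph{promise environment} has states $(h,s,v)$ with $h_0\le h\le h_0+\ell$ and $v\in\Gamma$. If $h>h_0$, the agent chooses $a\in\Ac$ and promises $(v_u)_{u\in\Ac}\in\Gamma^A$. It pays
\begin{equation}\label{eq:shortfall}
\Big(c(s)+\gamma(1-R)v_a+\gamma R\max_uv_u-v\Big)^+ .
\end{equation}
It then moves to $(h-1,f(s,u),v_u)$, where $u=a$ has probability $1/\lambda$ and each other $u$ has probability $R/\lambda$. If $h=h_0$, it pays $(U_{h_0}(s)-v)^+$ and moves to an absorbing state of cost zero. Payments are divided by $H$ before they are passed to the solver.

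\begin{algorithm}[t]
\caption{Training With Promised Values}\label{alg:promise}
\begin{algorithmic}[1]
\State {\bf Input:} Level $R$, accuracy $\varepsilon$, budget $M$.
\State $L\gets\lceil H\log(2/\varepsilon)\rceil$, \ $\ell\gets\min\{L,\lfloor\log M/(2\log\lambda)\rfloor\}$
\State $\Delta\gets H/\lceil\sqrt M\rceil$, \ $\Gamma\gets\{0,\Delta,\dots,H\}$, \ $U_0\gets0$
\For{$j=1,\dots,\lceil L/\ell\rceil$}
\State Solve the promise environment with $h_0=(j-1)\ell$.
\State For $h_0<h\le h_0+\ell$, define (evaluated on demand)
\Statex \qquad$U_h(s)=\min\{v\in\Gamma:\hat V_j(0,(h,s,v))\le1/M\}$.
\EndFor
\State {\bf Output:} At time $t<L$, take an action $a$ minimizing $U_{L-t-1}(f(s_t,a))$. Afterwards act arbitrarily.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\varepsilon\le1/4$, $M\ge(AH/\varepsilon)^6$ and $|\Sc|\le2^{M/2}$. On deterministic N-MDPs, Algorithm~\ref{alg:promise} has budget $M$, is $(R,1,\varepsilon)$-robust, and uses at most
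\begin{equation*}
1+\frac{8ARH\log(2/\varepsilon)}{\log M}
\end{equation*}
stages.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\section{Lower Bounds}\label{sec:lower}

\subsection{The Adjacent Uncertainty Set}

\begin{theorem}\label{thm:lower}
Fix $A\ge3$, $1\le\kappa<A-1$ and $0<\bar R<1/2$. There is $c_0=c_0(A,\kappa,\bar R)>0$ with the following property. Suppose that $\kappa R\le\bar R$, $M\ge H$ and
\begin{equation}\label{eq:few}
k\log M<c_0RH .
\end{equation}
Then there is a state space of size at most $A^H$ on which, for every $k$-stage algorithm with budget $M$, some deterministic N-MDP and some admissible solver give
\begin{equation*}
V_{\kappa R}^\star(s_0)\le\frac H{100}\qquad\text{and}\qquad\EE_\omega\big[V_R^{\hat\pi}(s_0)\big]\ge\frac H3 .
\end{equation*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Let $k^\star$ be the least $k\ge1$ such that an $(R,\kappa,1/4)$-robust $k$-stage algorithm with budget $M$ exists on every state space of size at most $2^{M/2}$. Theorems~\ref{thm:random}--\ref{thm:lower} together determine it.

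\begin{corollary}
Fix $A\ge2$, $\kappa\ge1$ and $0<\bar R<1/2$. For deterministic N-MDPs, uniformly over $0<R\le\bar R/\kappa$, $H>1$ and $M\ge(4AH)^6$,
\begin{equation*}
k^\star=\begin{cases}1,&\kappa\ge A-1,\\[2pt]\Theta\big(1+RH/\log M\big),&\kappa<A-1.\end{cases}
\end{equation*}
\end{corollary}

Here $\kappa\ge A-1$ implies $AR\le2\kappa R<1$, so Theorem~\ref{thm:random} applies. Also $A^H\le2^{M/2}$, so the hard instances are allowed. Note that $RH$ is the expected number of interventions within the horizon.

The threshold has a simple explanation. In the hard instance the agent is asked to play action $0$, while nature sends a message using the other $A-1$ actions. To hide the message, the agent must play each of the remaining $A-2$ actions as often as nature plays the correct one. Nonzero actions then occur at rate $(A-1)R$. For an obedient agent at level $\kappa R$, they occur at rate at most $\kappa R$. When $\kappa<A-1$, the cost function can therefore punish hiding, and nature can take part in a long alternating game.

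Such games are hard for algorithms with few stages. For $x\in\{0,1\}^{[m]^{2n}}$, let
\begin{equation}\label{eq:tree}
F_n(x)=\max_{i_1}\min_{i_2}\cdots\max_{i_{2n-1}}\min_{i_{2n}}x(i_1,\dots,i_{2n}).
\end{equation}

\begin{lemma}\label{lem:tree}
There is an absolute constant $M_0$ such that the following holds for $M\ge M_0$, $k\le M$, $m=M^8$ and $n=2k+1$. Suppose that $O_0$ depends on $x\in\{0,1\}^{[m]^{2n}}$, and that each query to it can be answered by reading at most $M$ bits of $x$. Consider $k$ stages with budget $M$, followed by a randomized test that makes at most $M^2$ queries and outputs a bit. For some $x$ and some admissible solver, this bit differs from $F_n(x)$ with probability at least $0.4$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:tree}.
\end{IEEEproof}

\subsection{Divergence Uncertainty Sets}

Now allow stochastic N-MDPs. Replace $\Pc_s^a$ by the ball $\{q:\mathrm{KL}(q\|\bar p_s^a)\le R\}$ or $\{q:\chi^2(q\|\bar p_s^a)\le R\}$, and define $V_R^\pi$ and $V_R^\star$ accordingly. The agent can no longer imitate nature, and the threshold disappears.

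\begin{theorem}\label{thm:div}
There is an absolute constant $c_1>0$ such that the following holds for either divergence. Suppose that $A=2$, $0<R\le1$, $M\ge H$ and $k\log M<c_1RH$. Then there is a state space of size at most $2^H$ on which, for every $k$-stage algorithm with budget $M$, some N-MDP and some admissible solver give $\EE_\omega[V_R^{\hat\pi}(s_0)]\ge H/3$, although $V_{R'}^\star(s_0)=0$ for every finite $R'$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:div}.
\end{IEEEproof}

\begin{remark}
The lower bounds rule out guarantees that rely only on the accuracy of the solver. They use large state spaces and worst-case errors of size at most $1/M$. Some such features are necessary. If $A|\Sc|\le M$, the output policy can read a whole deterministic model. With an exponentially large budget, Algorithm~\ref{alg:promise} needs only one stage.
\end{remark}

\section{Conclusion}\label{sec:con}

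For deterministic dynamics with state costs and levels bounded below $1/2$, we found the number of sequential runs of a black-box RL solver that the adjacent set requires, up to constants depending on $A$, $\kappa$ and $\bar R$. A random pessimistic agent achieves the factor $A-1$ in one run. Every smaller factor requires $\Theta(1+RH/\log M)$ runs, the same order as no enlargement at all. We have not determined the best dependence on $A$, the threshold for continuous actions, or a matching upper bound for divergence sets.

\appendices

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

Fix $s$, and put $w=\min_{\Nc_s}W$ and $g_u=W(f(s,u))-w\ge0$. The Bellman equation of the randomized MDP is
\begin{equation*}
W(s)=c(s)+\gamma w+\gamma R\sum_ug_u .
\end{equation*}
By \eqref{eq:bellman}, $\Tm_{R'}W(s)=c(s)+\gamma w+\gamma R'\max_ug_u$ for every level $R'$. Some $g_u$ is zero, so $\max_ug_u\le\sum_ug_u\le(A-1)\max_ug_u$. Hence
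\begin{equation*}
\Tm_RW\le W\le\Tm_{(A-1)R}W .
\end{equation*}
Iterating the second inequality gives $W\le V_{(A-1)R}^\star$. The choice of $\pi$ gives $\Tm_R^\pi W\le\Tm_RW+2\eta\le W+2\eta$. Iterating this gives $V_R^\pi\le W+2\eta H$, which proves the first claim.

For the second claim, run the randomized MDP for $M$ steps with costs $\gamma^tc(s)$, and let $\hat W=\hat V_1(0,\cdot)$. Since $\gamma^M\le e^{-M/H}\le H/M$, we may take $\eta=2H^2/M$. Then $2\eta\le\varepsilon$, and the output needs $2A\le M$ queries per action. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\emph{Budget and number of stages.} We have $L\le H/\varepsilon$, so $A,L\le M^{1/6}$. Also $|\Gamma|\le2\sqrt M$. Each environment has $(\ell+1)|\Sc||\Gamma|+1\le2^M$ states and $A|\Gamma|^A\le2^M$ actions, and it is absorbed within $\ell+1\le M$ steps. Payments lie in $[0,H]$ because $1+\gamma H=H$. Evaluating $U_h(s)$ takes $|\Gamma|$ queries, so every procedure makes at most $A(|\Gamma|+1)\le M$ queries.

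Since $\lambda\le A$, we have $\ell\ge1$, and by construction $\lambda^\ell\le\sqrt M$. Either $\ell=L$ or $\ell\ge\log M/(4\log\lambda)$. The stage bound follows from $\log\lambda\le AR$ and $L\le2H\log(2/\varepsilon)$.

\emph{One stage.} Let $J(h,s,v)$ be the optimal expected total payment, before division by $H$. Write $i=h-h_0$ and $\bar V_h=\Tm_R^{\,i}U_{h_0}$, which takes values in $[0,H]$. We claim that
\begin{align}
&(\bar V_h(s)-v)^+\le\lambda^iJ(h,s,v),\label{eq:sound}\\
&J(h,s,v)=0\quad\text{if }v\ge\min\{H,\bar V_h(s)+i\Delta\}.\label{eq:complete}
\end{align}
Both hold for $i=0$. Let $i>0$ and argue by induction.

For \eqref{eq:sound}, take an optimal action. Let $P$ be its payment \eqref{eq:shortfall}, and let $e_u=(\bar V_{h-1}(f(s,u))-v_u)^+$. By \eqref{eq:bellman},
\begin{equation*}
(\bar V_h(s)-v)^+\le P+(1-R)e_a+R\sum_ue_u=P+\lambda\,\EE[e_u],
\end{equation*}
where $u$ is drawn as in the environment. By induction the right side is at most $P+\lambda^i\EE[J(h-1,f(s,u),v_u)]\le\lambda^iJ(h,s,v)$.

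For \eqref{eq:complete}, let $a$ minimize $\bar V_{h-1}(f(s,a))$. Let $v_u$ be the least grid point that is at least $\min\{H,\bar V_{h-1}(f(s,u))+(i-1)\Delta\}$. Every successor has $J=0$ by induction. Each $v_u$ is at most $H$ and at most $\bar V_{h-1}(f(s,u))+i\Delta$. Hence the payment \eqref{eq:shortfall} is also zero.

By \eqref{eq:complete} and admissibility, $U_h(s)$ is well defined and at most $\bar V_h(s)+(i+1)\Delta$. At $v=U_h(s)$ we have $J\le2H/M$, so \eqref{eq:sound} gives $U_h(s)\ge\bar V_h(s)-2H/\sqrt M$. Thus $\|U_h-\bar V_h\|_\infty\le2iH/\sqrt M$.

\emph{The output policy.} Let $V_h=\Tm_R^{\,h}0\le V_R^\star$. Since $\Tm_R$ is nonexpansive, induction over the stages gives $\|U_h-V_h\|_\infty\le2hH/\sqrt M$. Each of the first $L$ actions therefore minimizes the corresponding $V_h$ up to $4LH/\sqrt M$. Backward induction over these steps yields
\begin{equation*}
V_R^{\hat\pi}\le V_L+\frac{4L^2H}{\sqrt M}+\gamma^LH .
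\end{equation*}
Each of the last two terms is at most $\varepsilon H/2$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Parameters}

Choose $\theta\in(0,1)$ with $(1+\theta)\kappa<(1-\theta)(A-1)$, and put $\tau=1/2-\bar R$. By the Chernoff bound there is $\zeta=\zeta(A,\kappa)>0$ such that, for all $\ell$ and every binomial variable $X$ with mean at most $(1+\theta)\kappa R\ell/(A-1)$,
\begin{equation}\label{eq:zeta}
\Pr[X\ge(1-\theta)R\ell]\le e^{-2\zeta R\ell}.
\end{equation}
Set $m=M^8$, $n=2k+1$ and
\begin{equation*}
r=\Big\lceil\frac{\log A}{\zeta R}\Big\rceil,\quad\ell=\Big\lceil\frac{C\log M}{R}\Big\rceil,\quad L=(2n+3)\ell .
\end{equation*}
Since $r=O(1/R)$, a large enough $C=C(A,\kappa,\bar R)$ ensures
\begin{equation}\label{eq:C}
\begin{gathered}
M^9\le e^{\zeta R\ell},\qquad m^r\le e^{\tau^2\ell/4},\\
\max\{e^{-\tau^2\ell/4},e^{-\theta^2R\ell/3}\}\le M^{-2}.
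\end{gathered}
\end{equation}
By \eqref{eq:few}, $\log2\le k\log M<c_0RH\le c_0RM$. A small enough $c_0$ therefore ensures
\begin{equation*}
M\ge\max\{M_0,900\},\quad k,r\le M,\quad L\le H/10 .
\end{equation*}
In particular $\gamma^L\ge0.9$ and $(2n+3)M^{-2}\le0.01$.

\subsection{Two Codes}

Call a word in $\Ac^\ell$ \emph{light} if it has at most $(1+\theta)\kappa R\ell$ nonzero letters. A codeword \emph{matches} a word if they agree in at least $(1-\theta)R\ell$ positions.

\emph{Nature's code} assigns a codeword in $\{1,\dots,A-1\}^\ell$ to each message in $[r]\times[m]$, so that no light word matches the codewords of more than $r$ messages. To see that it exists, draw the codewords independently and uniformly. By \eqref{eq:zeta}, a given codeword matches a given light word with probability at most $e^{-2\zeta R\ell}$. The required property thus fails with probability at most
\begin{equation*}
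A^\ell\big(rm\,e^{-2\zeta R\ell}\big)^{r+1}\le A^\ell e^{-\zeta R\ell(r+1)}<1 .
\end{equation*}

\emph{The agent's code} assigns a codeword in $\{0,1\}^\ell$ to each element of $[m]^r$, with pairwise Hamming distances at least $\ell/4$. It can be built greedily. Indeed, a ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}$ of the binary words, and $m^r\le e^{\ell/8}$.

\subsection{The N-MDP}

Given $x\in\{0,1\}^{[m]^{2n}}$, define two arrays on $[m]^{2n+2}$ by
\begin{equation}\label{eq:doors}
\begin{aligned}
x^0(i_1,\dots,i_{2n+2})&=x(i_1,\dots,i_{2n}),\\
x^1(i_1,\dots,i_{2n+2})&=1-x(i_2,\dots,i_{2n+1}).
\end{aligned}
\end{equation}
Then $F_{n+1}(x^0)=F_n(x)$ and $F_{n+1}(x^1)=1-F_n(x)$. So $F_{n+1}(x^d)=0$ exactly when $d=F_n(x)$. A \emph{node} is a sequence over $[m]$ of length at most $2n+2$. Nodes have values in the tree $x^d$ as in \eqref{eq:tree}. An internal node of even length takes the maximum over its children, and one of odd length takes the minimum.

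The states are the words over $\Ac$ of length at most $L$, so $|\Sc|\le A^{L+1}\le A^H$. The initial state is the empty word. A word of length less than $L$ has cost zero, and $f(s,a)$ appends $a$ to it. Words of length $L$ are absorbing.

To define the cost of a word of length $L$, cut it into $2n+3$ blocks of length $\ell$. The first block selects $d=1$ if more than half of its letters are nonzero, and $d=0$ otherwise. Start with a list of $r$ copies of the root. The other blocks alternate between the following two types.
\begin{enumerate}
\item \emph{Nature's block.} If the block is light, take the messages whose codewords match it, in lexicographic order. Otherwise take none. Pad to $r$ messages with copies of $(1,1)$. Form a new list, in which the message $(\iota,i)$ contributes child $i$ of entry $\iota$ of the old list.
\item \emph{The agent's block.} Decode the block to a nearest codeword of the agent's code, with a fixed tie rule, obtaining $(i_1,\dots,i_r)$. Replace entry $\iota$ of the list by its child $i_\iota$.
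\end{enumerate}
The final list consists of leaves. The cost is $1$ if one of nature's blocks is not light, or if $x^d$ equals $1$ at some leaf in the list. Otherwise it is $0$. The transitions do not depend on $x$, and each cost depends on at most $r\le M$ bits of $x$.

\subsection{The Correct Choice Is Safe at Level $\kappa R$}

Let the agent play the letter $F_n(x)$ throughout the first block and $0$ throughout nature's blocks. In its own blocks, it plays the codeword that names a child of least value for each entry. Against any strategy of nature, each block has a failure event of probability at most $M^{-2}$, by \eqref{eq:C} and the following bounds.
\begin{itemize}
\item The first block selects the wrong $d$ only if nature intervenes in at least half of its positions. By Hoeffding's inequality this has probability at most $e^{-2\tau^2\ell}$.
\item One of nature's blocks fails to be light only if it contains more than $(1+\theta)\kappa R\ell$ interventions. This has probability at most $e^{-\theta^2R\ell/3}$.
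\item One of the agent's blocks is decoded to a given wrong codeword only if nature intervenes in at least half of the positions where the two codewords differ. A union bound gives probability at most $m^re^{-\tau^2\ell/2}\le e^{-\tau^2\ell/4}$.
\end{itemize}
Suppose that no failure occurs. The root has value $0$. All children of a maximizing node of value $0$ have value $0$, and a minimizing node of value $0$ has a child of value $0$. So every entry of every list has value $0$, and the final cost is $0$. Hence $V_{\kappa R}^\star(s_0)\le H/100$.

\subsection{The Wrong Choice Is Costly at Level $R$}

Consider the following stationary strategy of nature. At the start of one of its blocks, suppose that some entry $\iota$ of the list has value $1$. Nature picks the first such entry and its first child $i$ of value $1$. Whenever it intervenes in the block, it writes the corresponding letter of the codeword of $(\iota,i)$. In all other situations it writes $0$.

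Each of nature's blocks contains at least $(1-\theta)R\ell$ interventions, except with probability $e^{-\theta^2R\ell/2}\le M^{-2}$. In that case the chosen codeword matches the block, whatever the agent does. So either the block is not light, or the new list contains a minimizing node of value $1$. All children of that node have value $1$. Hence, conditionally on a first block with $d\ne F_n(x)$, the final cost is $1$ with probability at least $0.99$. For every policy $\pi$,
\begin{equation}\label{eq:wrong}
V_R^\pi(s_0)\ge0.99\,\gamma^LH\,\Pr[d\ne F_n(x)],
\end{equation}
where $d$ is obtained by running $\pi$ for $\ell$ steps and replacing each action by $0$ with probability $R$.

For $\pi=\hat\pi$, this experiment is a test with at most $\ell M\le M^2$ queries. Lemma~\ref{lem:tree} provides $x$ and an admissible solver for which it errs with probability at least $0.4$. Averaging \eqref{eq:wrong} over $\omega$ gives $\EE_\omega[V_R^{\hat\pi}(s_0)]\ge0.99\cdot0.9\cdot0.4\,H>H/3$. \hfill$\blacksquare$

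\section{Proof of Theorem~\ref{thm:div}}\label{app:div}

Let $m=M^8$, $n=2k+1$, $\ell=\lceil80\log M/R\rceil$ and $L=1+(2n+2)\ell$. For small $c_1$ we again have $M\ge\max\{M_0,900\}$, $k\le M$ and $L\le H/10$. Since $m\le e^{\ell/8}$, there are $m$ binary codewords of length $\ell$ with pairwise distances at least $\ell/4$.

The states are the binary words of length at most $L$. Each step appends a letter until length $L$ is reached. The first letter is the agent's action $d$. It is followed by $n+1$ pairs of blocks of length $\ell$. In the first block of a pair, the letters are fair coins, whatever the action. In the second, they are the agent's actions. Decoding each block to a nearest codeword gives a leaf in $[m]^{2n+2}$. A word of length $L$ is absorbing, and its cost is the entry of $x^d$ from \eqref{eq:doors} at this leaf. All other costs are zero.

A ball of finite radius around a point mass contains only that point mass. So at every radius $R'$ the agent can choose $d=F_n(x)$ and keep the current node at value $0$. Thus $V_{R'}^\star(s_0)=0$.

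A coin of bias $(1\pm\sqrt R)/2$ has $\chi^2$ divergence $R$ from a fair coin, and KL divergence at most $R$. Let nature bias the coins of each block in this way toward the codeword of a child of greatest value. By Hoeffding's inequality, the block is decoded wrongly with probability at most $me^{-R\ell/8}\le M^{-2}$. So \eqref{eq:wrong} holds with $d$ equal to the first action, and Lemma~\ref{lem:tree} finishes the proof as before. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

We remove one stage at a time, at the price of four layers of the tree. Put
\begin{equation*}
D=4M,\quad\eta=M^{-2},\quad w=M^3D,\quad p=\frac{\eta}{6w}=\frac1{24M^6}.
\end{equation*}
Let $X_h=\{0,1\}^{[m]^{2h}}$, so that $X_0=\{0,1\}$. A \emph{random projection} $\rho:X_{h-1}\to X_h$ is given by independent Bernoulli$(p)$ coins $\alpha_{vi}$ and $\beta_{vij}$, for $v\in[m]^{2h-2}$ and $i,j\in[m]$:
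\begin{equation*}
\rho(y)_{vij}=\begin{cases}1,&\beta_{vij}=0,\\ \alpha_{vi}\,y_v,&\beta_{vij}=1.\end{cases}
\end{equation*}
We call $(v,i)$ a \emph{row}. The position $(v,i,j)$ is \emph{live} if $\alpha_{vi}=\beta_{vij}=1$.

A function $g$ on a Boolean cube is \emph{$w$-certified} if for every $y$ there are weights $\mu_e^y\ge0$, of sum at most $w$, such that
\begin{equation}\label{eq:cert}
g(y')\le g(y)+\sum_{e:\,y'_e\ne y_e}\mu_e^y\qquad\text{for all }y'.
\end{equation}
A \emph{decision list} is an ordered list of labeled terms, each a conjunction of at most $D$ literals on distinct variables, such that every input satisfies some term. It outputs the label of the first satisfied term. For $g$ on $X_h$ and $y\in X_{h-1}$, define
\begin{equation*}
g^\rho(y)=\min_{|K|\le D}\ \max\{g(\rho(y')):y'\text{ agrees with }y\text{ on }K\}.
\end{equation*}
This is a decision list: label each term by the maximum of $g\circ\rho$ on it, and sort by increasing label. The argument below uses Lemmas~\ref{lem:cert}--\ref{lem:switch}, which follow it.

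\emph{The input.} Draw a uniform bit $y^{(0)}$ and projections $\rho_h:X_{h-1}\to X_h$ for $h=1,\dots,n$, independently of each other and of $\omega$. Put $y^{(h)}=\rho_h(y^{(h-1)})$ and $x=y^{(n)}$. If every $v$ has some $\alpha_{vi}=1$ and every row has some $\beta_{vij}=1$, then $\max_i\min_j\rho(y)_{vij}=y_v$ for all $v$. Therefore
\begin{equation}\label{eq:preserve}
\Pr[F_n(x)\ne y^{(0)}]\le nm^{2n}e^{-pm}=o(1).
\end{equation}
Here and below $o(1)$ is as $M\to\infty$, uniformly in $k\le M$. We used $pm=M^2/24$ and $n\le3M$.

\emph{Substitute tables.} For $j=0,\dots,k$ we construct oracles $O_0[y],\dots,O_j[y]$, indexed by $y\in X_{n-2j}$. They depend only on $\omega$ and on the $\rho_h$ with $h>n-2j$. Every query to them can be answered by reading at most $D$ bits of $y$. For $j=0$ we take the simulator.

Suppose that this has been done for $j-1$, and put $h=n-2j+2$. For $y\in X_h$, run the $j$th environment with the oracles $O_0[y],\dots,O_{j-1}[y]$. Each step reads at most $MD$ bits. By Lemma~\ref{lem:cert}, each optimal action value $Q_{t,z,b}$ is a $w$-certified function of $y$.

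On $X_{h-1}$, define $\hat Q(t,z,b)=Q_{t,z,b}^{\rho_h}$. For each $(t,z)$, merge the lists of all actions $b$ by increasing label, and attach $b$ to the label. The merged list outputs $\hat V=\min_b\hat Q$ and a minimizer $\hat\pi$. There are at most $2^{3M}$ lists in total.

Compose each list with $\rho_{h-1}$. If the result has a decision tree of depth at most $D$, use it for the corresponding entries of $O_j$. Otherwise use constant entries. Compose the earlier oracles with $\rho_h\circ\rho_{h-1}$. Each bit of a projection depends on at most one input bit, so they still read at most $D$ bits. This completes the construction.

\emph{Admissibility.} The projection $\rho_h$ is independent of the functions $Q_{t,z,b}$ and of $y^{(h-1)}$. The projection $\rho_{h-1}$ is independent of the lists. Apply Lemmas~\ref{lem:project} and~\ref{lem:switch} with a union bound. Except with probability $2\cdot2^{3M-D}=2^{1-M}$, no list is replaced by a constant and, for all $(t,z,b)$,
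\begin{equation*}
Q_{t,z,b}(y^{(h)})\le Q_{t,z,b}^{\rho_h}(y^{(h-1)})\le Q_{t,z,b}(y^{(h)})+\eta .
\end{equation*}
Then both critics have error at most $\eta$. Every action of $\hat\pi$ is within $\eta$ of optimal, so $\hat\pi$ loses at most $M\eta=1/M$ in an episode. Thus, with probability $1-k2^{1-M}=1-o(1)$ or more, all tables $O_j[y^{(1)}]$ are admissible for the input $x$.

\emph{The test.} For $y\in X_1$, let $g(y)$ be the probability that the test outputs $1$ with the oracles $O_j[y]$. The test reads at most $M^2D$ bits, so $g$ is $w$-certified by Lemma~\ref{lem:cert}. It is also independent of $\rho_1$. Lemma~\ref{lem:project} gives $\EE[g(\rho_1(1))-g(\rho_1(0))]\le pw=o(1)$. With the substitute tables, the output therefore differs from $y^{(0)}$ with probability at least $1/2-o(1)$.

Let the solver return the substitute tables as long as they are admissible, and exact tables from then on. This solver is admissible. By \eqref{eq:preserve}, the output differs from $F_n(x)$ with probability at least $1/2-o(1)$, which exceeds $0.4$ for $M\ge M_0$. Some fixed choice of $y^{(0)},\rho_1,\dots,\rho_n$ does at least as well as this average. \hfill$\blacksquare$

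\begin{lemma}\label{lem:cert}
If each step of an $M$-step environment with costs in $[0,1]$ reads at most $MD$ bits of $y$, then its optimal action values are $w$-certified. So is the acceptance probability of a randomized test that reads at most $w$ bits.
\end{lemma}
\begin{IEEEproof}
Fix $y$ and $(t,z,b)$. Take action $b$ and then follow a policy that is optimal for $y$. Let $\mu_e^y$ be $M$ times the probability that this run reads bit $e$. The weights sum to at most $M\cdot M\cdot MD=w$.

Run the same policy on $y'$ with the same randomness. The runs coincide unless the first one reads a bit where $y$ and $y'$ differ, and their costs differ by at most $M$. The optimal value for $y'$ is at most the value of this policy, so \eqref{eq:cert} holds. For a test, use the same coupling without the factor $M$.
\end{IEEEproof}

\begin{lemma}\label{lem:project}
Let $g$ be $w$-certified on $X_h$, and fix $y,y'\in X_{h-1}$. Then $\EE[g(\rho(y'))-g(\rho(y))]\le pw$. Moreover, with probability at least $1-2^{-D}$,
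\begin{equation*}
g(\rho(y))\le g^\rho(y)\le g(\rho(y))+\eta .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $\mu$ be the weights at $\rho(y)$, and put $\xi_v=\sum_{i,j}\alpha_{vi}\beta_{vij}\mu_{vij}$. Changing $y_v$ changes only the live positions below $v$. So for all $y''$,
\begin{equation}\label{eq:xi}
g(\rho(y''))\le g(\rho(y))+\sum_{v:\,y''_v\ne y_v}\xi_v .
\end{equation}
We condition on some of the coins. If $y_v=0$, reveal all $\beta_{vij}$. If $y_v=1$, reveal all $\alpha_{vi}$, and reveal $\beta_{vij}$ in the rows with $\alpha_{vi}=0$. This determines $\rho(y)$, and hence $\mu$. Each product $\alpha_{vi}\beta_{vij}$ is now either zero or an unrevealed Bernoulli$(p)$ coin. So the $\xi_v$ are conditionally independent, and their conditional means sum to at most $pw$. With \eqref{eq:xi}, this proves the first claim.

Let $Y_v=\min\{1,D\xi_v/\eta\}$. The conditional means of the $Y_v$ sum to at most $D/6$. Since $4^{Y_v}\le1+3Y_v$,
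\begin{equation*}
\Pr\Big[\sum_vY_v\ge D\Big]\le4^{-D}e^{D/2}\le2^{-D}.
\end{equation*}
If $\sum_vY_v<D$, then $K=\{v:Y_v=1\}$ has fewer than $D$ elements and $\sum_{v\notin K}\xi_v\le\eta$. Now \eqref{eq:xi} gives the upper bound on $g^\rho(y)$. The lower bound always holds.
\end{IEEEproof}

The last lemma is a version of the switching lemmas of \cite{hastad,rst} for our projection. We prove it by the method of \cite{razborov}.

\begin{lemma}\label{lem:switch}
Let $g$ be a decision list on $X_h$. With probability at least $1-2^{-D}$, the function $g\circ\rho$ has a decision tree of depth at most $D$.
\end{lemma}
\begin{IEEEproof}
Give each row $(v,i)$ its own variable in place of $y_v$. It suffices to find a tree in the row variables, since identifying variables does not increase the depth.

Consider the following tree. Take the first term that is not identically false under $\rho$ and the answers so far. If it has no live position in an unqueried row, it is true, and we output its label. Otherwise, query all unqueried rows in which it has a live position, and repeat.

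Suppose that some path makes more than $D$ queries, and fix the first such path. Let $C_1,\dots,C_\nu$ be the terms that cause queries on it, and let $I_1,\dots,I_\nu$ be the disjoint sets of rows that they query. In a row of $I_i$, the literals of $C_i$ at live positions all have the same sign, because $C_i$ is not identically false. Modify $\rho$ in each such row as follows.
\begin{itemize}
\item If these literals are positive, mark all of them and change their coins $\beta$ to $0$.
\item If they are negative, mark the first one and change the coin $\alpha$ of the row to $0$.
\end{itemize}
Let $\rho^*$ be the result and $t>D$ the number of marks. Exactly $t$ coins changed from $1$ to $0$, so $\Pr[\rho]=(p/(1-p))^t\Pr[\rho^*]$. For each mark, in order, record its index in its term, whether it is the last mark of that term, and the path's answer for its row. There are at most $(4D)^t$ records.

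We show that $\rho^*$ and the record determine $\rho$. Suppose that we have found $I_1,\dots,I_{i-1}$, restored their coins, and substituted their answers. Call the resulting map $\rho^{(i)}$.

The term $C_i$ is identically true under $\rho^{(i)}$. Its literals in the earlier rows and at positions that are not live under $\rho$ were already true, and the modifications do not affect them. Its remaining literals were made true by the modifications in $I_i$.

No earlier term of the list is identically true under $\rho^{(i)}$. To see this, set the variables of the positive rows of $I_i,\dots,I_\nu$ to $1$, those of the negative rows to $0$, and the unassigned ones arbitrarily. At this point $\rho^{(i)}$ gives the same string as $\rho$ with the earlier answers. Every term before $C_i$ is false on that string.

So $C_i$ is the first identically true term under $\rho^{(i)}$. The record identifies its marks, the set $I_i$ and the answers. The signs of the marked literals tell us which coins to restore. By induction we recover $\rho$.

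Since $p\le1/(17D)$, the depth exceeds $D$ with probability at most
\begin{equation*}
\sum_{t>D}\Big(\frac{4Dp}{1-p}\Big)^t\le\sum_{t>D}4^{-t}\le2^{-D}.
\end{equation*}
\end{IEEEproof}

\end{document}
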